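# Random Effects Distributions That Preserve a Chain Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random effects discrete regression model of Johnson and Hoeting (2003), the independences of a chain graph survive integration over the site effects when the graph is *preservative*. This means that each response component is complete and its members have the same parents. We ask which further graphs can be preserved, for all values of the fixed effects, by a suitable choice of error distribution. For nondegenerate normal errors with any covariance matrix, there are none. In contrast, errors built from positive stable laws preserve every decomposable log-linear model and give the marginal probabilities in closed form. With covariates, the construction applies whenever the responses can be deleted in a sequence of chain simplicial sets, each complete together with its neighbors. Among nondegenerate errors with finite variance this condition is also necessary, provided no chordless cycle consists of responses with identical parents. In particular, the question is settled for every decomposable response graph and every pattern of covariates.

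Key words and phrases: bridge distribution, chain graph, decomposable graph, marginalization, positive stable distribution, random effects

## 1 Introduction

When a contingency table is observed at each of many sites, a graphical model can describe either the individuals within one site or an individual drawn from a random site. The two descriptions usually disagree, because averaging over sites does not respect conditional independence. It is useful to know when one graph can serve both purposes.

Johnson and Hoeting (2003) introduce the random effects discrete regression (REDR) model, in which each log-linear interaction among the responses receives a random site effect. Their Proposition 6.2 shows that the graph survives marginalization if it is preservative. This is a strong requirement, which already excludes the path $1\sim2\sim3$. They leave the error distribution to the modeler, suggesting normal or $t$ errors, and its form plays no part in their argument. We ask whether this freedom can be used to preserve more graphs.

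Graphical rules for marginalization, such as those of Sadeghi (2016), cannot answer this question. Latent parents of a response component are joined in the moral graph, so the independences we seek are not separation statements. Strong hyper Markov laws (Dawid and Lauritzen, 1993) do have Markovian means on decomposable graphs. An error distribution, however, must work after translation by every possible fixed effect. In a related setting, Gane et al. (2014) show that low order perturbations of a tree model typically give its maximizing configuration high order dependence, and they study restrictions that restore Markov properties.

The closest precedents choose an error distribution to preserve a link function. Hougaard (1986) does this for proportional hazards, and Wang and Louis (2003) do it for logistic regression with their bridge distribution. The multivariate extensions of Parzen et al. (2011) and Lee and Dunson (2024) preserve the logistic form of each univariate margin, rather than conditional independence among responses. Cardell (1997) and Galichon (2019) represent the nested logit model through positive stable variables on a tree of disjoint nests, and we borrow this device. Our marginal probabilities obey a recursion like that of Mai et al. (2015), in whose route choice model the errors are revealed one step at a time. Two features of the REDR model require a further argument: all errors enter one normalizing constant, and the same error is shared by different nests.

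Section 3 defines the class of *eliminable* chain graphs. In Section 4 we construct a preserving error distribution for each of them (Theorem 4.1). In Section 5 we prove the converse for all graphs except those with a chordless cycle of responses having identical parents (Theorem 5.1). Section 6 shows that, with normal errors or with the independent errors of the original model, only preservative graphs are preserved (Theorem 6.1). This last result holds for all graphs and is a converse to the proposition of Johnson and Hoeting.

## 2 Preliminaries and notation

### 2.1 Notation

The vertices of the chain graph $\mathcal G$ are a set of covariates and a set $\Phi$ of responses. Edges within each set are undirected, and edges between the sets point to the responses. We write $\mathcal H$ for the undirected graph on $\Phi$, $pa(v)$ for the parents of a response, and $ch(\delta)$ for the children of a covariate. For $B\subseteq\Phi$, $ne(B)$ is the set of responses outside $B$ with a neighbor in $B$. We put $N[v]=\{v\}\cup ne(v)$.

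A *hole* is a chordless cycle of length at least four in $\mathcal H$. It is *uniform* if all its vertices have the same parents. The graph $\mathcal H$ is *decomposable* if it has no holes. A nonempty decomposable graph has a simplicial vertex, that is, one whose neighbors form a complete set. If the graph is not complete it has two nonadjacent simplicial vertices (Dirac, 1961).

Each response has finitely many levels, including a baseline level $0$ and another level $1$. A cell $y$ is *binary* if it uses only these levels. For binary $y$, the cell $y^D$ is obtained by interchanging $0$ and $1$ on $D\subseteq\Phi$.

For $A\subseteq\Phi$, let $L_A$ be the span of the functions of $y$ that depend only on $y_f$ for some complete $f\subseteq A$. Put $L=L_\Phi$, and for $\beta\in L$ let

$$p_\beta(y)=e^{\beta(y)}\Big/\sum_z e^{\beta(z)}.$$

In the REDR model the covariates $X$ have a positive continuous density that is Markovian on their subgraph. The site effect $\epsilon$ is a random element of $L$ independent of $X$. Given both, an individual's response $Y$ has distribution $p_{\beta(X)+\epsilon}$.

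The fixed effect $\beta(x)$ is a finite sum of terms $t(x)b(y_f)$ with $f$ complete. Here $t$ is a product of powers of continuous covariates and indicators of discrete ones, each a parent of every member of $f$. Requiring these covariates to be mutually adjacent as well would not change any result below.

A *contrast* is a linear functional $\sum_y c(y)\epsilon(y)$ with $\sum_y c(y)=0$. By an *error law* we mean a distribution for $\epsilon$ under which every contrast that does not vanish on $L$ has finite, positive variance. Equivalently, the free random interaction terms have a nonsingular covariance matrix. They need not be independent.

### 2.2 Markov properties

**Definition 2.1.** An error law *preserves* $\mathcal G$ if the marginal distribution of $(Y,X)$ is $\mathcal G$ Markovian for every choice of fixed effects.

Write $m_\beta=\mathrm E\,p_{\beta+\epsilon}$. This is positive and continuous in $\beta$.

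**Lemma 2.1.** *An error law preserves $\mathcal G$ if and only if the following hold for all $\beta\in L$.*

(M1) *$\log m_\beta\in L$.*

(M2) *If $A=ch(\delta)$ for a covariate $\delta$ and $\gamma\in L_A$, then $m_{\beta+\gamma}(y)/m_\beta(y)$ depends on $y$ only through $y_A$.*

*Proof.* For positive densities the chain graph Markov property is equivalent to its pairwise block-recursive form (Frydenberg, 1990; Lauritzen, 1996, Section 3.2). Beyond the assumption on $X$, this requires that two nonadjacent variables, at least one a response, be independent given all other variables.

For pairs of responses this says $\log m_{\beta(x)}\in L$, by the Hammersley–Clifford theorem. For a covariate $\delta$ and a response $v\notin ch(\delta)$, it says that $m_{\beta(x')}/m_{\beta(x)}$ is free of $y_v$ whenever $x$ and $x'$ differ only at $\delta$. Continuity removes exceptional null sets.

Since $\beta(x')-\beta(x)\in L_{ch(\delta)}$, conditions (M1) and (M2) are sufficient. For necessity, take $\beta(x)=\beta$, and then $\beta(x)=\beta+t(x_\delta)\gamma$ with $t$ the identity or an indicator. □

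We call $F=\{y:\lambda(y)=0\}$ a *face* if it is nonempty, $\lambda\in L$ and $\lambda\ge0$. By bounded convergence, $m_{\beta-n\lambda}$ tends as $n\to\infty$ to

$$m^F_\beta(y)=\mathrm E\left[e^{\beta(y)+\epsilon(y)}\Big/\sum_{z\in F}e^{\beta(z)+\epsilon(z)}\right],\qquad y\in F.$$

Passing to the limit gives two consequences of preservation.

(F1) $\log m_\beta^F$ is the restriction to $F$ of a member of $L$.

(F2) If $A=ch(\delta)$ and $y,y'\in F$ agree on $A$, then $m^F_{\beta+\gamma}(y)/m^F_{\beta+\gamma}(y')$ is the same for all $\gamma\in L_A$.

## 3 Elimination in chain graphs

**Definition 3.1 (eliminable graph).** A nonempty set $B\subseteq\Phi$ is *removable* if $B\cup ne(B)$ is complete and $pa(u)\subseteq pa(s)$ for all $u\in B$ and $s\in ne(B)$. The graph $\mathcal G$ is *eliminable* if $\Phi$ has a partition $B_1,\dots,B_J$ such that each $B_j$ is removable once $B_1,\dots,B_{j-1}$ have been deleted.

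A removable set is chain simplicial in the sense of Johnson and Hoeting (2003). Their preservative graphs are those that can be eliminated using sets with no neighbors. Eliminability passes to induced subgraphs, so it can be tested by deleting removable sets in any order.

Every eliminable graph has a decomposable $\mathcal H$. Conversely, if $\mathcal H$ is decomposable and parent sets are constant on its components, then $\mathcal G$ is eliminable. If $\mathcal H$ is a tree with at least one edge, $\mathcal G$ is eliminable exactly when there is an edge such that parent sets never gain a member along paths leading away from it. Thus $1\sim2\sim3$ is eliminable with the single arrow $\delta\to1$, but not with the two arrows $\delta\to1$ and $\delta'\to3$.

The next proposition will be used to prove necessity. Condition (R2) is the first orientation rule of Meek (1995), although here an edge may carry both orientations.

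**Proposition 3.1.** *Let $\mathcal H$ be decomposable. Suppose that a relation $\mapsto$ on ordered pairs of adjacent responses satisfies the following.*

(R1) *If $u\sim w$ and $pa(u)\not\subseteq pa(w)$, then $u\mapsto w$.*

(R2) *If $u\mapsto w$, $w\sim v$ and $v\notin N[u]$, then $w\mapsto v$.*

(R3) *If $u$ and $v$ are distinct neighbors of $w$, and there are chains $u\mapsto\cdots\mapsto w$ and $v\mapsto\cdots\mapsto w$, then $u\sim v$.*

*Then $\mathcal G$ is eliminable.*

*Proof.* The hypotheses pass to induced subgraphs, so it is enough to find one removable set. We use the following observation.

(∗) If $K'$ is connected, disjoint from $N[t]$, and $ne(K')\subseteq ne(t)$, then $ne(K')$ is complete.

Indeed, a shortest path through $K'$ between two nonadjacent members of $ne(K')$ would form a hole with $t$.

Call a nonempty connected set $K$ *closed* if $ne(K)$ is complete and there is no pair $x\mapsto t$ with $x\in K$ and $t\in ne(K)$. Components of $\mathcal H$ are closed. Choose a minimal closed set $K$ and put $S=ne(K)$.

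*Step 1: every $t\in S$ is adjacent to all of $K$.* Otherwise let $K'$ be a component of $K\setminus ne(t)$. Then $K'\ne K$ and $ne(K')\subseteq ne(t)$. By (∗) and minimality, $x\mapsto w$ for some $x\in K'$ and $w\in ne(K')$. Since $K$ is closed, $w\in K$. But (R2) gives $w\mapsto t$, a contradiction.

*Step 2: there are no $u,s,v\in K$ with $u\mapsto s$, $s\sim v$ and $v\notin N[u]$.* Otherwise let $K'$ be the component of $K\setminus N[u]$ containing $v$. By Step 1, $ne(K')\subseteq ne(u)$. As before, $x\mapsto t$ for some $x\in K'$ and $t\in ne(K')$, and (R2) gives $t\mapsto u$.

Take a shortest path $s,x_1,\dots,x_k=x$ with all $x_i\in K'$. Repeated use of (R2), starting from $u\mapsto s$, gives $s\mapsto x_1\mapsto\cdots\mapsto x_k$. Hence

$$x_1\mapsto\cdots\mapsto x_k\mapsto t\mapsto u\mapsto s.$$

Now $x_1$ and $u$ are nonadjacent neighbors of $s$, contrary to (R3).

*Step 3.* Let $x$ be simplicial in the subgraph on $K$, and put $B=\{v\in K:N[v]=N[x]\}$. By Step 1, $B\cup ne(B)=N[x]$ is complete. Suppose $u\mapsto s$ with $u\in B$ and $s\in ne(B)$. Then $s\in K$ and $N[s]\supsetneq N[u]\supseteq S$. So $s$ has a neighbor in $K\setminus N[u]$, contrary to Step 2. There is therefore no such pair, and (R1) shows that $B$ is removable. □

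## 4 Stable random effects

### 4.1 Model construction

A positive $\alpha$-stable variable, $0<\alpha<1$, has Laplace transform $\exp(-\lambda^\alpha)$. An *$\alpha$-stable table on* $C\subseteq\Phi$ is a family of independent such variables indexed by the cells $y_C$. Tables are multiplied cell by cell.

The first lemma is a form of the stable identity behind the nested logit model.

**Lemma 4.1.** *Let $C$ be the disjoint union of $B$ and $S$. Let $Z$ be an $\alpha$-stable table on $C$ and $g$ a fixed positive table on $C$. Put $h=(\sum_{y_B}g^\alpha)^{1/\alpha}$ and $\tilde h=\sum_{y_B}gZ$. For each cell $y$ and bounded measurable function $\varphi$ of a table on $S$,*

$$\mathrm E\left[\frac{gZ}{\tilde h}(y)\,\varphi(\tilde h/h)\right]=\left(\frac gh(y)\right)^{\alpha}\mathrm E\,\varphi(T),$$

*where $T$ is an $\alpha$-stable table on $S$.*

*Proof.* Different values of $y_S$ involve independent variables. For each of them $\mathrm Ee^{-\lambda\tilde h}=\exp(-\lambda^\alpha\sum_{y_B}g^\alpha)$, so $\tilde h/h$ is $\alpha$-stable. It remains to treat the value of $y_S$ in the given cell. Differentiating the Laplace transform in $g(y)$, and separately in $\lambda$, gives

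$$\mathrm E\big[g(y)Z(y)e^{-\lambda\tilde h}\big]=(g(y)/h)^\alpha\,\mathrm E\big[\tilde he^{-\lambda\tilde h}\big].$$

Integrate from $\lambda$ to $\infty$ and use uniqueness of Laplace transforms. □

Summing out a set of responses therefore passes a stable table to its neighbors, with a law that does not depend on the fixed effects. This table is shared by many cells of the next complete set, which prevents a second use of Lemma 4.1. We remove the obstacle by giving the next random effect a dependence that exactly cancels the sharing.

**Lemma 4.2.** *Let $S_1,\dots,S_k\subseteq C$, where $k\ge0$, and let $q_1,\dots,q_k\geq 2$ be integers. Let the $T_i$ be independent $(1/q_i)$-stable tables on the $S_i$. Let $n_i$ be the number of cells of $C$ with a given value of $y_{S_i}$, let $r\ge2$ be a common multiple of the $n_iq_i$, and put $q=(k+1)r$.*

*There is a positive random table $R$ on $C$, independent of the $T_i$, such that $R\prod_iT_i$ is a $(1/q)$-stable table on $C$. Moreover, $\log R$ has a density and moments of all orders.*

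The proof, which is constructive, is in Appendix A.

Now let $\mathcal G$ be eliminable. Let $S_j$ be the set of neighbors of $B_j$ at the time of its deletion, and put $C_j=B_j\cup S_j$. A nonempty complete set is contained in $C_j$ for the first $j$ such that it meets $B_j$. Hence $L$ consists of the sums $\sum_j\beta_j(y_{C_j})$.

If $S_j\ne\emptyset$, let $\pi(j)>j$ be the first index for which $B_{\pi(j)}$ meets $S_j$. Then $S_j\subseteq C_{\pi(j)}$. The map $\pi$ makes the indices a forest, whose roots are the $j$ with $S_j=\emptyset$.

For $j=1,\dots,J$ in turn, apply Lemma 4.2 to $C_j$ and the pairs $(S_i,q_i)$ with $\pi(i)=j$. This gives an integer $q_j$ and a table $R_j$. Take the $R_j$ independent, put $\alpha_j=1/q_j$, and define

$$\epsilon(y)=\sum_{j=1}^J\log R_j(y_{C_j}).\tag{1}$$

This has a density on $L$ and moments of all orders, so its distribution is an error law. Its mean can be absorbed into $\beta$ if centered errors are wanted.

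### 4.2 Markov properties of the marginal model

**Theorem 4.1.** *If $\mathcal G$ is eliminable, the law of (1) preserves $\mathcal G$. For $\beta=\sum_j\beta_j(y_{C_j})$, define recursively*

$$g_j(y_{C_j})=e^{\beta_j(y_{C_j})}\prod_{i:\pi(i)=j}h_i(y_{S_i}),\qquad h_j(y_{S_j})=\Big(\sum_{y_{B_j}}g_j(y_{C_j})^{\alpha_j}\Big)^{1/\alpha_j}.$$

*Then*

$$m_\beta(y)=\prod_{j=1}^J\left\{\frac{g_j(y_{C_j})}{h_j(y_{S_j})}\right\}^{\alpha_j}.\tag{2}$$

*Proof.* Define the corresponding quantities within a site,

$$\tilde g_j=e^{\beta_j}R_j\prod_{i:\pi(i)=j}\tilde h_i,\qquad \tilde h_j=\sum_{y_{B_j}}\tilde g_j.$$

The product $\prod_j\tilde g_j/\tilde h_j$ is proportional to $e^{\beta+\epsilon}$. Summing it over $y_{B_1},y_{B_2},\dots$ in order gives one, so it equals $p_{\beta+\epsilon}$.

Fix a cell $y$. Let $\tilde Q_j$ be the product of $(\tilde g_i/\tilde h_i)(y)$ over the subtree rooted at $j$. Let $Q_j$ be the product of $(g_i/h_i)^{\alpha_i}(y)$ over the same subtree. We claim that

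$$\mathrm E\big[\tilde Q_j\,\varphi(\tilde h_j/h_j)\big]=Q_j\,\mathrm E\,\varphi(T_j)\tag{3}$$

for bounded measurable $\varphi$, where $T_j$ is an $\alpha_j$-stable table on $S_j$.

Assume (3) for the indices $i$, if any, with $\pi(i)=j$. Their subtrees involve disjoint collections of the random tables, none containing $R_j$. Hence $\prod_{\pi(i)=j}\tilde Q_i/Q_i$ is a probability density with respect to the underlying measure. Under the new measure, $R_j$ retains its law, each $\tilde h_i/h_i$ has the law of $T_i$, and these tables are all independent. By the choice of $R_j$,

$$\tilde g_j/g_j=R_j\prod_{i:\pi(i)=j}\tilde h_i/h_i$$

is then an $\alpha_j$-stable table on $C_j$. Lemma 4.1 gives (3) for $j$. Taking $\varphi=1$ and multiplying over the roots proves (2), and (M1) follows.

For (M2), let $A=ch(\delta)$ and $\gamma\in L_A$. Up to a constant, $\gamma=\sum_j\gamma_j(y_{A\cap C_j})$, where $\gamma_j=0$ unless $B_j$ meets $A$. If $B_j$ meets $A$, removability gives $S_j\subseteq A$. In that case $B_{\pi(j)}$ also meets $A$, whenever $\pi(j)$ is defined.

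Now replace $\beta$ by $\beta+\gamma$. By induction on $j$, the tables $g_j$ and $h_j$ are unchanged if $B_j\cap A=\emptyset$, and otherwise are multiplied by functions of $y_A$. Formula (2) gives (M2). □

For the path $1\sim2\sim3$ without covariates there is a simpler choice. Take $e^{\epsilon(y)}=Z(y_1,y_2)Z'(y_2,y_3)$, where $Z$ and $Z'$ are independent $\alpha$-stable tables with any $\alpha\in(0,1)$. Two applications of Lemma 4.1 show that $Y_1\perp Y_3\mid Y_2$ under every $m_\beta$.

## 5 Necessity of elimination

Throughout Sections 5.1 and 5.2 we assume that a given error law preserves $\mathcal G$. We first convert (M2) into linear equations for the error variances.

### 5.1 Variance constraints

**Lemma 5.1.** *Let $A=ch(\delta)$, let $D\subseteq\Phi$ be connected and meet $A$, and let $w\in ne(D)\setminus A$. For a binary cell $y$ and $s>0$, put*

$$K=e^{\epsilon(y)-\epsilon(y^D)},\qquad U=e^{\epsilon(y^w)-\epsilon(y)},\qquad T_s=K(1+sU).$$

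*Then $\mathrm E[sU/(1+sU)\mid T_s]$ is a constant $\rho_s\in(0,1)$, and*

$$\operatorname{var}(\log K)=\operatorname{var}(\log KU).\tag{4}$$

*Proof.* The set $F=\{y,y^w,y^D\}$ is a face. To see this, let $\lambda(z)$ be the total number of

- nonbinary coordinates of $z$,
- vertices outside $D\cup\{w\}$ at which $z$ differs from $y$,
- edges within $D$ at exactly one end of which $z$ differs from $y$, and
- edges from $D$ to $w$ at both ends of which $z$ differs from $y$.

Choose $a\in A\cap D$. Take $\beta(z)=1[z_w\ne y_w]\log s$ and $\gamma(z)=1[z_a=y_a]\log r$. Within a site, the three cells have weights proportional to $rK$, $rsKU$ and $1$. By (F2), the marginal probability of $y^w$ given $\{y,y^w\}$ is a number $\rho_s$ that does not depend on $r$. Thus

$$\mathrm E\left[\left(\frac{sU}{1+sU}-\rho_s\right)\frac{rT_s}{1+rT_s}\right]=0\qquad\text{for all }r>0.$$

Uniqueness of Stieltjes transforms gives the first assertion.

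Next, $s\,\partial_s\log T_s=sU/(1+sU)$ is bounded, so

$$s\frac{d}{ds}\operatorname{var}(\log T_s)=2\operatorname{cov}\left(\log T_s,\frac{sU}{1+sU}\right)=0.$$

In mean square, $\log T_s\to\log K$ as $s\to0$, and $\log(T_s/s)\to\log KU$ as $s\to\infty$. This proves (4). □

Let $W(D)$ be the average of $\operatorname{var}\{\epsilon(y)-\epsilon(y^D)\}$ over binary cells $y$. For $w\notin D$, put $d_w(D)=W(D\cup\{w\})-W(D)$. Averaging (4) gives

$$d_w(D)=0\quad\text{if $D$ is connected, meets $A=ch(\delta)$, and }w\in ne(D)\setminus A.\tag{5}$$

On binary cells we can write $\epsilon(y)=\sum_f\xi_f\prod_{v\in f}(-1)^{y_v}$, where $f$ ranges over complete sets. For nonempty $f$ put $\kappa_f=\operatorname{var}(\xi_f)$. These variances are positive by the definition of an error law. Orthogonality of the sign functions gives

$$W(D)=4\sum_{f:\,|f\cap D|\text{ odd}}\kappa_f,\qquad d_w(D)=4\sum_{f\ni w}(-1)^{|f\cap D|}\kappa_f.\tag{6}$$

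In particular, $d_w(D)$ depends on $D$ only through $D\cap ne(w)$.

### 5.2 Propagation along paths

For adjacent responses, write $u\Rightarrow w$ if $d_w(D)=0$ for every connected $D$ that contains $u$ but not $w$.

**Lemma 5.2.** *Let $A=ch(\delta)$.*

(a) *If $u\Rightarrow w$, $v\Rightarrow w$ and $u\ne v$, then $u\sim v$.*

(b) *If $u\Rightarrow\cdots\Rightarrow w$ and $u\sim w$, then $u\Rightarrow w$.*

(c) *If $u_0,\dots,u_k$ is a chordless path with $u_0\in A$ and $u_k\notin A$, then $u_{k-1}\Rightarrow u_k$.*

(d) *If $u_0,\dots,u_k$ is a chordless path with $u_0\in A$ and $u_1\notin A$, then $u_k\notin A$.*

*Proof.* (a) If $u\nsim v$, no complete set contains both. By (6),

$$d_w(\{u\})+d_w(\{v\})=8\sum_{f\ni w,\ u,v\notin f}\kappa_f\ \ge\ 8\kappa_{\{w\}}>0,$$

although both terms on the left vanish.

(b) Write the chain as $u=u_0\Rightarrow\cdots\Rightarrow u_k=w$, stopping at the first visit to $w$. Let $D$ be connected and contain $u$ but not $w$. Put $D'=D\cup\{u_1,\dots,u_{k-1}\}$. Adding these vertices in order shows that $W(D')=W(D)$. The set $D\cup\{w\}$ is also connected, so in the same way $W(D'\cup\{w\})=W(D\cup\{w\})$. Hence $d_w(D)=d_w(D')=0$.

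(c) Let $D$ be connected and contain $u_{k-1}$ but not $u_k$. The set $D\cup\{u_0,\dots,u_{k-1}\}$ is connected, meets $A$, and has the same intersection with $ne(u_k)$ as $D$. Apply (5).

(d) Otherwise let $j\ge2$ be the first positive index with $u_j\in A$. By (c), both $u_{j-2}\Rightarrow u_{j-1}$ and $u_j\Rightarrow u_{j-1}$. This contradicts (a). □

### 5.3 Characterization

**Theorem 5.1.** *If some error law preserves $\mathcal G$, then every hole is uniform. If $\mathcal G$ has no uniform hole, then some error law preserves $\mathcal G$ if and only if $\mathcal G$ is eliminable.*

*Proof.* Suppose that $\mathcal G$ is preserved and that a hole is not uniform. Then some $A=ch(\delta)$ contains some but not all of its vertices. Label the hole $u_0,\dots,u_{n-1}$ with $u_0\in A$ and $u_1\notin A$.

Apply Lemma 5.2(d) and (c) to the path $u_0,\dots,u_{n-2}$. This gives $u_{n-2}\notin A$ and $u_{n-3}\Rightarrow u_{n-2}$. Applying (c) to the path $u_0,u_{n-1},u_{n-2}$ gives $u_{n-1}\Rightarrow u_{n-2}$. Since $u_{n-3}\nsim u_{n-1}$, this contradicts (a) and proves the first assertion.

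Now suppose that $\mathcal G$ is preserved and has no uniform hole. Then $\mathcal H$ is decomposable. Write $u\mapsto w$ if $(u,w)$ is the last step of a chordless path $u_0,\dots,u_k$, $k\geq1$, with $pa(u_0)\not\subseteq pa(u_1)$. We check the conditions of Proposition 3.1.

Condition (R1) is the case $k=1$. For (R2), append to such a path a neighbor $v$ of $u_k$ with $v\notin N[u_{k-1}]$. This vertex is not already on the path. If it were adjacent to some $u_i$ with $i\le k-2$, the largest such $i$ would give a hole. So the extended path is chordless, and $u_k\mapsto v$.

Finally, $u\mapsto w$ implies $u\Rightarrow w$ by Lemma 5.2(c) and (d). Condition (R3) therefore follows from parts (a) and (b). Hence $\mathcal G$ is eliminable. The converse is Theorem 4.1. □

The criterion applies to every decomposable $\mathcal H$. It also applies to arbitrary $\mathcal H$ when no four responses have the same parents. One consequence is a characterization of decomposability itself.

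**Corollary 5.1.** *Let $\mathcal G_v$ be obtained from an undirected graph $\mathcal H$ by adding one covariate whose only child is $v$. Then $\mathcal H$ is decomposable if and only if every $\mathcal G_v$ has a preserving error law.*

*Proof.* A decomposable graph can be reduced to $v$ by deleting simplicial vertices other than $v$. These have no parents, so $\mathcal G_v$ is eliminable. If instead $v$ lies on a hole, that hole is not uniform in $\mathcal G_v$. □

## 6 Normal and independent random effects

The errors in Section 4 are dependent across interaction terms, and their exponentials have heavy tails. We now show that neither feature can be avoided. The *random main effect* of $v$ is the vector of differences $\epsilon(y)-\epsilon(0)$, where $y$ differs from the baseline cell $0$ only at $v$.

**Theorem 6.1.** *Suppose that an error law satisfies either of the following conditions.*

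(i) *The random main effects are mutually independent.*

(ii) *$\mathrm E\,e^{2\{\epsilon(y)-\epsilon(y')\}}<\infty$ for all cells $y,y'$.*

*If the law preserves $\mathcal G$, then $\mathcal G$ is preservative.*

Condition (i) covers the independent errors of Johnson and Hoeting (2003), including $t$ errors with more than two degrees of freedom. Condition (ii) covers normal errors with any nonsingular covariance matrix.

*Proof.* We first show that adjacent responses have the same parents. Otherwise Lemma 5.1 applies with $y=0$ and $D=\{u\}$, for some edge $u\sim w$.

Under (i), $K$ and $U$ are independent, so (4) forces $U$ to be constant. Under (ii), multiply $sU/(1+sU)-\rho_s$ by $T_s$ and by $T_s^2$, and take expectations. With $c=\rho_s/\{s(1-\rho_s)\}$ this gives

$$\mathrm E[K(U-c)]=0,\qquad \mathrm E[K^2(U-c)(1+sU)]=0.$$

The first equation shows that $c$ does not depend on $s$. The second holds for all $s$, so $\mathrm E[K^2(U-c)^2]=0$. In both cases $U$ is constant, which is impossible for an error law.

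It remains to exclude a chordless path $u\sim w\sim v$. The five cells $0,0^u,0^v,0^{\{u,v\}},0^w$ form a face. They are the binary cells that vanish off the path and have no edge with both ends equal to $1$. Now put

$$K=e^{\epsilon(0)-\epsilon(0^w)},\quad U=e^{\epsilon(0^u)-\epsilon(0)},\quad V=e^{\epsilon(0^v)-\epsilon(0)},\quad T=K(1+sU)(1+tV).$$

For any $r,s,t>0$, suitable fixed main effects give the first four cells weights $rK(sU)^i(tV)^j$, $i,j\in\{0,1\}$, and the fifth cell weight $1$. By (F1),

$$\det\left(\mathrm E\,\frac{rK(sU)^i(tV)^j}{1+rT}\right)_{i,j=0,1}=0.\tag{7}$$

*Case (i).* Here $K,U,V$ are independent. Take $s=t=1$. Let $a$ and $b$ be $U/(1+U)$ and $V/(1+V)$, each centered at its mean. Put $\omega_h=\sigma(h+\log T)$, where $\sigma$ is the logistic function. Row and column operations in (7), with $r=e^h$, give

$$\mathrm E[\omega_h]\,\mathrm E[ab\,\omega_h]=\mathrm E[a\,\omega_h]\,\mathrm E[b\,\omega_h].$$

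Given $K$ and $V$, both $a$ and $\omega_h$ are strictly increasing in the nonconstant variable $U$. Thus $\mathrm E[a\,\omega_h]>0$, and likewise $\mathrm E[b\,\omega_h]>0$. Hence $\mathrm E[ab\,\omega_h]>0$ for every $h$.

On the other hand, $\mathrm E[ab]=0$ and $\int\{\sigma(h+z)-\sigma(h)\}\,dh=z$. Since $\mathrm E|\log T|<\infty$, Fubini's theorem gives

$$\int_{-\infty}^{\infty}\mathrm E[ab\,\omega_h]\,dh=\mathrm E\big[ab\{\log K+\log(1+U)+\log(1+V)\}\big]=0,$$

a contradiction.

*Case (ii).* As $r\to\infty$, the matrix in (7) tends to a probability table of rank one. Therefore

$$\mathrm E\frac1{(1+sU)(1+tV)}=\mathrm E\frac1{1+sU}\ \mathrm E\frac1{1+tV}$$

for all $s,t>0$. By uniqueness of Stieltjes transforms, $U$ and $V$ are independent.

Put $c=\mathrm E[KU]/\mathrm EK$ and $c'=\mathrm E[KV]/\mathrm EK$, and define

$$M_{ij}(r)=\mathrm E\left[\frac{K(U-c)^i(V-c')^j}{1+rT}\right].$$

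By (ii), the variables $K$, $KU$, $KV$ and $KUV$ are square integrable. Each $M_{ij}$ therefore has a finite right derivative at zero. Equation (7) gives $M_{00}M_{11}=M_{10}M_{01}$. Since $M_{10}(0)=M_{01}(0)=0$ and $M_{00}(0)>0$, we have $M_{11}(r)=O(r^2)$. Its derivative at zero vanishes, so

$$\mathrm E\big[K^2(U-c)(V-c')(1+sU)(1+tV)\big]=0\qquad\text{for all }s,t>0.$$

Taking linear combinations yields $\mathrm E[K^2(U-c)^2(V-c')^2]=0$. By independence, $U$ or $V$ is constant, again a contradiction. □

## 7 Conclusions

Whether a chain graph describes both the individual sites and the pooled population depends on the error distribution. For the usual choices, the preservative class of Johnson and Hoeting (2003) cannot be enlarged. With errors built from stable laws, it expands to all eliminable graphs. The marginal probabilities then come from one elimination pass, without numerical integration.

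The construction has practical costs. The indices $\alpha_j$ decrease at least geometrically toward a root, so the errors are widely dispersed on deep graphs. Also, the marginal log probabilities in (2) are generally nonlinear in the covariates. It would be useful to know how small the variance of a preserving law can be.

We have not determined whether a graph with a uniform hole can be preserved. Theorem 6.1 excludes only the laws satisfying its hypotheses. We conjecture that no such graph can be preserved, and it would suffice to prove this for the binary four-cycle without covariates. Indeed, given a hole $u_1,\dots,u_n$, the binary cells that vanish off the hole and satisfy $y_{u_4}=\cdots=y_{u_n}$ form a face. The restriction of $L$ to this face is the model space of the four-cycle, so by (F1) a preserving law restricts to a preserving law for that cycle.

## A Appendix: Factorization of stable tables

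Let $Z_n$ be positive $(1/n)$-stable, with $Z_1=1$, and let $G_a$ be a gamma variable with shape $a$ and unit scale. For $z>0$,

$$\mathrm EZ_n^{-z}=\frac{\Gamma(1+nz)}{\Gamma(1+z)},\qquad \mathrm EG_a^z=\frac{\Gamma(a+z)}{\Gamma(a)}.$$

Comparing these transforms, with the help of Gauss's multiplication formula, gives the following classical identities in distribution (see Shanbhag and Sreehari, 1977; Williams, 1977). Factors on the right are independent, and $n,r$ are positive integers.

$$Z_{nr}=Z_n^{\,r}Z_r,\tag{8}$$

$$G_1^{\,n}=G_1Z_n^{-1},\tag{9}$$

$$Z_n^{-1}=n^n\prod_{l=1}^{n-1}G_{l/n},\tag{10}$$

$$G_n^{\,n}=n^n\prod_{l=0}^{n-1}G_{1+l/n}.\tag{11}$$

In addition, for $0<a<1$, $G_a$ is distributed as $G_1$ times an independent $\mathrm{Beta}(a,1-a)$ variable.

*Proof of Lemma 4.2.* Say that a positive variable or table $P$ is a *factor* of $Q$ if $Q$ is distributed as $PP'$ with $P'$ positive and independent of $P$. This relation is transitive. It is preserved by powers and by products of independent terms.

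By (8), $Z_q^{-1}$ is distributed as $Z_{k+1}^{-r}Z_r^{-1}$. By (10) and the beta identity, $Z_{k+1}^{-r}$ has as a factor the product of $k$ independent copies of $G_1^r$. Apply this in every cell of $C$. The reciprocal of a $(1/q)$-stable table then has the factor

$$P_0P_1^{\,r}\cdots P_k^{\,r}.$$

Here the tables are independent, $P_0^{-1}$ is a $(1/r)$-stable table, and $P_1,\dots,P_k$ have independent standard exponential entries. It suffices to show that $T_i^{-1}$ is a factor of $P_i^{\,r}$.

Group the cells of $C$ by the value of $y_{S_i}$. In each group, the $n_i$ entries of $P_i$ equal their sum, which has the law of $G_{n_i}$, times an independent Dirichlet vector. So $P_i^{\,r}$ has as a factor a table that is constant on groups, with independent values distributed as $G_{n_i}^{\,r}$.

Write $r=n_iq_il$. By (11), $G_{n_i}^{\,r}$ has the factor $G_1^{\,q_il}$. By (9) with $n=l$, this has the factor $G_1^{\,q_i}$. By (9) with $n=q_i$, that in turn has the factor $Z_{q_i}^{-1}$. Performing these factorizations independently in each group produces $T_i^{-1}$.

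Let $R^{-1}$ be the product of all the remaining terms. Then $R$ is independent of the $T_i$, and $R\prod_iT_i$ is a $(1/q)$-stable table. The independent factor $P_0$ ensures that $\log R$ has a density. Finally, $\log R=\log(R\prod_iT_i)-\sum_i\log T_i$ has moments of all orders, because logarithms of positive stable variables do. □
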